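# Closed-Form Pricing and Optimal Exercise of American Perpetual Options on Two Correlated Geometric Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

An American perpetual option on two stocks pays a function of both prices at a time chosen by its holder. When the strike is positive, the pricing problem does not reduce to one dimension. We solve it for a nondegenerate pair of correlated geometric random walks, each moving by at most one grid point per period. We treat the basket put and the put on the minimum under nonnegative dividend yields, and the basket call and the call on the maximum under positive yields, the last on commensurable grids. Outside an explicit finite set, the exercise region is determined by one-dimensional problems. The infinite pricing program is then equivalent to a finite linear program, whose solution gives the price at every state by a finite formula in elliptic functions and logarithmic derivatives of the elliptic gamma function. For independent stocks, prices are rational functions of $\pi$ and complete elliptic integrals. For basket options in almost every correlated binomial model, the prices, as functions of an up-factor, are not all differentially algebraic. Spread options on two binomial stocks with a common up-factor follow by a change of numéraire.

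## 1 Introduction

Perpetual options are the American contracts for which one most expects exact answers. For a single stock in discrete time, Vanderbei and Pınar [23] and Vanderbei, Pınar and Bozkaya [24] obtained such answers by linear programming (LP). In the geometric random walk model of [24], an LP with infinitely many variables is solved by one critical integer and one root of a quadratic equation.

Much less is known for two stocks. If the pay-off is homogeneous, the ratio of the prices is the only state variable, and closed forms were given by McDonald and Siegel [18] and Gerber and Shiu [14]. A positive strike destroys this reduction. Hu and Øksendal [15] proposed a linear exercise boundary for such a problem, which Christensen and Irle [6] showed to be correct only in degenerate cases. The available results, all in continuous time, describe the shape of the exercise region [3], represent the price by an integral over that unknown region [3, 20], or characterize its boundary by a nonlinear integral equation [5, 7, 10]. Lattice methods [2] and semi-infinite LP [4] give approximations. We know of no closed form for the contracts below in a nondegenerate two-stock model.

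In this paper we give one in the two-stock version of the model of [24]. With stock prices $x,y$ and strike $S>0$, the pay-offs are as follows.

| Contract | Pay-off $f(x,y)$ |
|---|---|
| basket put | $(S-x-y)_+$ |
| basket call | $(x+y-S)_+$ |
| min-put | $(S-\min\{x,y\})_+$ |
| max-call | $(\max\{x,y\}-S)_+$ |

The basket call is also the two-factor investment problem of [10]. We make the following assumptions, stated precisely in Section 3:

1. Each price moves by at most one point of a geometric grid per period, and the joint law of the moves is nondegenerate.
2. The discount factor $\alpha$ lies in $(0,1)$. Dividend yields are nonnegative for puts and positive for calls.
3. For the max-call, the two grids are commensurable.

The solution starts from a difference between continuous and discrete prices. In continuous time the exercise boundary approaches the thresholds of certain one-dimensional problems. On a lattice it reaches its asymptotes after finitely many steps. The holder therefore waits in a quadrant, the complement of a quadrant, or a quadrant and a half-strip, apart from a finite set of states that we bound explicitly. We solve the pricing equation exactly on these regions. What remains is a finite LP, with no truncation error (Theorem 4.1). Its size depends on the data and grows as the grids are refined.

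We then determine which functions the answer requires. A rotation of an elliptic curve is attached to the model. If it has finite order, as it does for independent stocks, all prices are rational in $\pi$ and finitely many complete elliptic integrals (Theorem 5.1). If it has infinite order, as it does for almost all correlated binomial models, basket prices cannot all be written with such functions of the up-factor (Theorem 5.2).

The analytic tools come from the theory of walks in cones. The curve and its rotation are those of Fayolle, Iasnogorodski and Malyshev [13]; see also [1]. Integral formulas for the relevant generating functions are due to Raschel [19] for the quadrant and Elvey Price [12] for its complement, and series expansions appear in [16]. Our Lemma 4.4 is an integral-free form of these formulas, for which we give a direct proof. The proof of Theorem 5.2 follows the method of Dreyfus, Hardouin, Roques and Singer [11].

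Section 2 recalls the facts we need on optimal stopping, and Section 3 defines the model. Section 4 solves the pricing problem, and Section 5 studies the nature of the solution. Section 6 gives an example, and Section 7 treats spread options. The partial difference equation is solved in Appendix A.

## 2 Background

Let $J_t$ be a Markov chain on a countable set with transition matrix $P$, and let $f\ge0$. Discounted rewards are zero on the event $\{\tau=\infty\}$.

**Definition 2.1.** The *value function* is $v(m)=\sup_\tau \mathbb E_m[\alpha^\tau f(J_\tau)]$, and the *waiting region* is $C=\{v>f\}$. A function $h$ is *harmonic* at $m$ if $h(m)=\alpha Ph(m)$. It is *$\alpha$-excessive* if $h\ge0$ and $h\ge\alpha Ph$.

Suppose that a function $M>0$ satisfies $\alpha PM\le\rho M$ with $\rho<1$. Call $h$ *moderate* if $|h|/M$ is bounded. For moderate $h$ and every stopping time $\tau$, Dynkin's formula holds:

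$$h(m)=\mathbb E_m[\alpha^\tau h(J_\tau)]+\mathbb E_m\sum_{t<\tau}\alpha^t\,(h-\alpha Ph)(J_t).\tag{1}$$

The following result is standard; see, for example, [9].

**Theorem 2.1.** *If $f$ is moderate, then $v$ is moderate, $v=\max\{f,\alpha Pv\}$, and $v$ is the smallest $\alpha$-excessive majorant of $f$.*

By (1), the exit time from $C$ is then optimal.

## 3 A Geometric Random Walk Model for Two Stock Prices

Let $J_t=(J_t^1,J_t^2)$ be a random walk on $\mathbb Z^2$ whose steps $d=(d_1,d_2)$ have law $\mu$ on $\{-1,0,1\}^2$. Fix $\varphi,\psi>1$ and $X_0,Y_0>0$. In state $(i,j)$ the prices are

$$x_i=X_0\varphi^i,\qquad y_j=Y_0\psi^j .$$

We write $X_t,Y_t$ for the price processes, and put

$$\chi(\xi,\eta)=1-\alpha\sum_d\mu(d)\,\xi^{d_1}\eta^{d_2},\qquad \rho_1=\alpha\,\mathbb E\,\varphi^{d_1},\qquad \rho_2=\alpha\,\mathbb E\,\psi^{d_2}.$$

**Assumption 1.** The support of $\mu$ lies in no closed half-plane bounded by a line through the origin.

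**Assumption 2.** For the puts, $\rho_1,\rho_2\le1$. For the calls, $\rho_1,\rho_2<1$. For the max-call, in addition, $\varphi^k=\psi^{k'}$ for some positive integers $k,k'$.

We call the model *binomial* if the support of $\mu$ is $\{-1,1\}^2$. Each stock then follows the model of [24], and $\rho_1<1$ is the condition $\varphi<\xi_-$ under which a critical price exists there. Under a risk-neutral measure, $1-\rho_1$ and $1-\rho_2$ are the dividend yields.

Section 2 applies with $M=1$ for puts and $M=1+x+y$ for calls. By Assumption 1, a positive pay-off can be reached from every state, so $v>0$.

## 4 Pricing and Optimal Exercise Under Two Geometric Random Walks

By Theorem 2.1, we seek the least solution of the infinite system $h\ge f$, $h\ge\alpha Ph$ on $\mathbb Z^2$. We first decide which constraint is tight at all but finitely many states.

### 4.1 Determining the Exercise Region

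Regard $v$ as a function of real prices $x,y\ge0$. Put $\ell(x)=S-x$ for puts and $\ell(x)=x-S$ for calls. Let $v_1(x)$ and $v_2(y)$ be the values of the one-stock options with pay-off $\ell_+$, and let

$$\delta_1=\ell-\alpha Pv_1,\qquad \delta_2=\ell-\alpha Pv_2 .$$

All our pay-offs are monotone and 1-Lipschitz in each price. The value functions inherit these properties, since $\alpha^tX_t$ and $\alpha^tY_t$ are supermartingales. Applying $\alpha P$ multiplies the Lipschitz constants by $\rho_1$ and $\rho_2$. For puts, $\delta_1$ is therefore nonincreasing, positive near $0$ and negative for $x\ge S$. For calls it increases strictly from $-S$ to $\infty$.

Define a threshold $a$ and a margin $\varepsilon_1>0$ as follows.

| Contract | $a$ | $\varepsilon_1$ |
|---|---|---|
| both puts | $\max\{i:\delta_1(x_i)>0\}$ | $\delta_1(x_a)$ |
| basket call | $\min\{i:\delta_1(x_i)\ge0\}$ | $-\delta_1(x_{a-1})$ |
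| max-call | $\min\{i:\delta_1(x_i)>0\}$ | $\delta_1(x_a)$ |

Define $b$ and $\varepsilon_2$ from $\delta_2$ in the same way.

These quantities are explicit, as in [24]. Let $\xi_0$ be the root of $\chi(\xi,1)=0$ that lies in $(0,1)$ for puts and in $(1,\infty)$ for calls. Then $v_1(x_i)=\ell(x_a)\xi_0^{\,i-a}$ on the waiting side of $a$. The index $a$ is a maximizer of $\ell(x_i)\xi_0^{-i}$, the largest one for the max-call and the smallest one otherwise.

The max-call involves one more one-dimensional problem. Let $v_0$ be the value function of the pay-off $\max\{x,y\}$, which is homogeneous of degree one. Put

$$\delta_1^0(r)=r-\alpha Pv_0(r,1),\qquad \delta_2^0(r)=r-\alpha Pv_0(1,r).$$

Both functions increase strictly from a negative value to $\infty$. By Assumption 2, the ratios $x_i/y_j$ form a geometric sequence. Let $r_1$ be the least ratio $x_i/y_j$ at which $\delta^0_1>0$, and let $r_2$ be the least ratio $y_j/x_i$ at which $\delta_2^0>0$. Finding them is a finite problem, because $v_0\le x+y$ forces exercise when $(1-\rho_1)x\ge y$ or $(1-\rho_2)y\ge x$.

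For the baskets, put $\Delta=\ell(x+y)-\alpha Pv$. Exercise is optimal exactly when $\Delta\ge0$. For the other two contracts, put $\Delta_1=\ell(x)-\alpha Pv$ and $\Delta_2=\ell(y)-\alpha Pv$. Exercise is optimal exactly when one of these is nonnegative. The first lemma resolves ties in the one-stock problems.

**Lemma 4.1.** *Suppose $\delta_1(x_i)=0$ and $y>0$. Then $\Delta(x_i,y)<0$ for the basket put, and $\Delta_1(x_i,y)<0$ for the min-put and the max-call.*

*Proof.* Start from prices $(x_i,y)$. Let $\theta$ be the first time $t\ge1$ with $X_t\le x_i$ for puts, or $X_t\ge x_i$ for the call. We have $v_1=\ell$ where $\delta_1\ge0$, and $v_1$ is harmonic where $\delta_1\le0$. Hence (1) gives

$$\alpha Pv_1(x_i)=\mathbb E[\alpha^\theta\ell(X_\theta)],\qquad \alpha Pv(x_i,y)\ge\mathbb E[\alpha^\theta f(X_\theta,Y_\theta)].$$

On the event $\{\theta<\infty,\ X_\theta=x_i\}$, the price $Y_\theta$ takes arbitrarily large and arbitrarily small values with positive probability. Indeed, by Assumption 1 there are finite lists of steps with sum $(0,n)$, for arbitrarily large positive and negative $n$. For puts, sort such a list by decreasing $d_1$, precede it by a step with $d_1=1$, and follow it by a step with $d_1=-1$. The resulting path ends at time $\theta$. For the call, reverse the roles of $d_1=1$ and $d_1=-1$.

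For the basket put, $f\ge\ell(X_\theta)-Y_\theta$, strictly when $Y_\theta>S$. Thus $\alpha Pv(x_i,y)>\alpha Pv_1(x_i)-y$. For the other contracts, $f\ge\ell(X_\theta)$, strictly with positive probability. Thus $\alpha Pv(x_i,y)>\alpha Pv_1(x_i)$. These are the stated inequalities. $\square$

We now define a candidate waiting region $D$ and a set $B$ of undecided states. A subscript 2 denotes the set obtained by exchanging the roles of the stocks.

*Basket put.*
$$D=\{i>a\text{ or }j>b\},\qquad B=\{i\le a,\ j\le b,\ x_i>\varepsilon_2,\ y_j>\varepsilon_1\}.$$

*Basket call.*
$$D=\{i<a,\ j<b\},\qquad B=\{(i,j)\in D:\ x_i\ge\varepsilon_2,\ y_j\ge\varepsilon_1\}.$$

*Min-put.* Here $D=\{i>a,\ j>b\}$ and $B=B_1\cup B_2$, where
$$B_1=\{i\le a,\ \min\{x_i,y_j\}>(1-\alpha)S,\ v_2(y_j)>\varepsilon_1\}.$$

*Max-call.* Here $D=\{i<a,\ j<b\}\cup T$, with the possibly empty half-strip
$$T=\{i>a,\ x_i<r_1y_j,\ y_j<r_2x_i\}.$$
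Let $V_1=\{i\ge a,\ x_i\ge r_1y_j\}$, and let $B_0$ be the complement of $D\cup V_1\cup V_2$. Then $B=B_0\cup B_1\cup B_2$, where
$$B_1=\{(i,j)\in V_1:\ \varepsilon_1<y_j<S/\delta_1^0(r_1),\ \ (1-\rho_1)x_i<S+y_j\}.$$

**Lemma 4.2.** *For each contract, $B$ is finite and $C\setminus B=D\setminus B$.*

*Proof.* For the baskets, $\Delta$ is 1-Lipschitz in each price and monotone in the same direction as $f$. Also $\Delta(x,0)=\delta_1(x)$ and $\Delta(0,y)=\delta_2(y)$.

For the basket put, $\Delta<0$ when $i>a$, by monotonicity and Lemma 4.1. If $i\le a$ and $y_j\le\varepsilon_1$, then $\Delta\ge\delta_1(x_i)-y_j\ge0$. For the basket call, $\Delta\ge0$ when $i\ge a$. If $i<a$ and $y_j<\varepsilon_1$, then $\Delta\le\delta_1(x_i)+y_j<0$. These statements and their mirror images prove the claim for both baskets, where $B$ is a finite rectangle.

For the other two contracts, $v_1(x)\le v(x,y)\le v_1(x)+v_2(y)$. Therefore

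$$\delta_1(x)-v_2(y)\le\Delta_1(x,y)\le\delta_1(x).\tag{2}$$

By Lemma 4.1, $\Delta_1(x_i,y_j)\ge0$ requires $\delta_1(x_i)>0$.

For the min-put this gives $D\subset C$. A state with $i\le a$ is an exercise state if $v_2(y_j)\le\varepsilon_1$, by (2). It is also an exercise state if $\min\{x_i,y_j\}\le(1-\alpha)S$, since then $f\ge\alpha S\ge\alpha Pv$. The set $B_1$ is finite because $v_2(y_j)\to0$ as $j\to\infty$.

For the max-call, $v_0-S\le v\le v_0$ gives

$$y\,\delta_1^0(x/y)-S\le\Delta_1(x,y)\le y\,\delta_1^0(x/y)-(1-\alpha)S.\tag{3}$$

So $\Delta_1\ge0$ is possible only on $V_1$, and $\Delta_2\ge0$ only on $V_2$. Both sets are disjoint from $D$, so $D\subset C$. At a state of $V_1$, each of the following implies $\Delta_1\ge0$:

- $y_j\le\varepsilon_1$, by (2) and $v_2(y)\le y$;
- $y_j\ge S/\delta_1^0(r_1)$, by (3);
- $(1-\rho_1)x_i\ge S+y_j$, because $v\le x+y$.

Thus $C\cap V_1\subset B_1$, and $B_1$ is finite.

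Finally, a state of $B_0$ lies in $\{i<a,\ j\ge b,\ y_j<r_2x_i\}$, in the mirror image of this set, or in $\{i=a,\ x_i<r_1y_j,\ y_j<r_2x_i\}$. All three sets are finite. $\square$

### 4.2 Solving the Difference Equation

Use the coordinates $m=(i-a,\,j-b)$ for puts and $m=(a-i,\,b-j)$ for calls. From now on $J$, $\mu$ and $\chi$ refer to these coordinates. Apart from $T$, the set $D$ is one of the two *wedges*

$$D_1=\{m_1>0,\ m_2>0\},\qquad D_3=\{m_1>0\text{ or }m_2>0\}.$$

The wedge $D_3$ occurs only for the basket put. No step joins the wedge to $T$.

Let $\tau$ be the exit time from $D$. For $m$ in the wedge, the walk exits on one of two half-axes. Put

$$W_m(z,w)=\mathbb E_m\big[\alpha^\tau z^{|J^1_\tau|}w^{|J^2_\tau|}\big],\qquad |z|,|w|\le1,$$

with $0^0=1$.

For one stock, the characteristic equation has two roots. Here it defines a curve $\mathcal E$, the closure of $\{\chi=0\}$ in $\mathbb P^1\times\mathbb P^1$. Its geometry is known [12, 13], and we recall the argument in Appendix A.

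**Lemma 4.3.** *The curve $\mathcal E$ is smooth of genus one. There are a number $p$ with $0<|p|<1$ and meromorphic functions $\xi(s),\eta(s)$ on $\mathbb C^*$ that identify $\mathbb C^*/p^{\mathbb Z}$ with $\mathcal E$ and have the following properties.*

1. *The set where $|\xi|=1$ or $|\eta|=1$ consists of disjoint Jordan curves $\gamma_k$, $k\in\mathbb Z$, around $0$. Each $\gamma_{k+1}$ lies inside $\gamma_k$, and $\gamma_{k+4}=p\gamma_k$.*
2. *Let $U_k$ be the closed annulus between $\gamma_{k-1}$ and $\gamma_{k+1}$. The functions $1/\eta,\ \xi,\ \eta,\ 1/\xi$ map $U_{-1},U_0,U_1,U_2$, respectively, two-to-one onto the closed unit disc. The two sheets of $U_k$, and its two boundary curves, are exchanged by a map $\iota_k(s)=c_k/s$. Moreover $c_{k+2}=pc_k$.*

The coordinate $\log s$ is the integral of $d\xi/(\xi\eta\,\partial_\eta\chi)$, normalized to have period $2\pi\mathrm i$ along $\gamma_0$. So $p$ and the $c_k$ are given by elliptic integrals of the first kind. Put

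$$(c,q)=(c_0,\ c_1/c_0)\ \text{ for }D_1,\qquad (c,q)=(c_{-1},\ c_2/c_{-1})\ \text{ for }D_3 .$$

We shall see that $|q|<1$. The elliptic gamma function of Ruijsenaars [21] and its logarithmic derivative are

$$\Gamma(u;p,q)=\prod_{j,k\ge0}\frac{1-p^{j+1}q^{k+1}/u}{1-p^jq^ku},\qquad \Psi(u)=\Psi(u;p,q)=u\frac{d}{du}\log\Gamma(u;p,q).$$

Let $e_m(s)=\xi(s)^{m_1}\eta(s)^{m_2}$. Let $\gamma=\gamma_0$ if $m_1\ge0$, and $\gamma=\gamma_1$ otherwise. Define

$$R_m(\sigma)=\sum_{s_0}\operatorname*{Res}_{s=s_0}\ e_m(s)\,\Psi(s/\sigma)\,\frac{ds}{s},\qquad A_m(\sigma)=R_m(\sigma)+R_m(c/\sigma),\tag{4}$$

where $s_0$ runs over the finitely many poles of $e_m$ between $\gamma$ and $p\gamma$. The residues are taken for generic $\sigma$. Thus $R_m$ is a meromorphic function, namely a finite linear combination of the functions $(u\,d/du)^n\Psi$ evaluated at $u=s_0/\sigma$.

**Lemma 4.4.** *For $m$ in the wedge,*

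$$W_m(z,w)=A_m(\sigma)-A_m(\sigma')+e_m(\sigma').\tag{5}$$

*For $D_1$, the points $\sigma\in U_0$ and $\sigma'\in U_1$ satisfy $\xi(\sigma)=z$ and $\eta(\sigma')=w$. For $D_3$, the points $\sigma\in U_{-1}$ and $\sigma'\in U_2$ satisfy $1/\eta(\sigma)=w$ and $1/\xi(\sigma')=z$. Singularities of the right side in these annuli are removable.*

The proof is in Appendix A.

### 4.3 The Finite Linear Program

Let $\bar v(m)=\mathbb E_m[\alpha^\tau f(J_\tau)]$ be the value of waiting on $D$. For a state $n$, put

$$g_n(m)=\begin{cases}\mathbb E_m[\alpha^\tau;\ J_\tau=n],& n\notin D,\\[2pt] \mathbb E_m\sum_{t<\tau}\alpha^t\,\mathbf 1\{J_t=n\},& n\in D.\end{cases}$$

We need $g_n$ only for $n\in B$, so the second case occurs only for the basket call. Off $D$ we have $\bar v=f$ and $g_n(m)=\mathbf 1\{m=n\}$. On $D$ these functions are given by the following finite formulas.

*On the wedge.* If $n\notin D$, then $g_n(m)$ is zero or a Taylor coefficient of $W_m$ at the origin. Define

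$$L(m)=\begin{cases}\pm\big[x_aW_m(\varphi^{-1},1)+y_bW_m(1,\psi^{-1})-S\,W_m(1,1)\big]&\text{for the baskets,}\\[2pt] \ell(x_a)\,W_m(0,1)+\ell(y_b)\,W_m(1,0)&\text{otherwise,}\end{cases}\tag{6}$$

with the plus sign for the call. At all but finitely many exit points, a basket pays $\ell(x+y)$. With finitely many exceptions, the other contracts pay $\ell(x_a)$ on one half-axis and $\ell(y_b)$ on the other. Hence $\bar v(m)$ equals $L(m)$ plus a fixed finite combination of Taylor coefficients of $W_m$.

For the basket call, apply (1) to $n\mapsto z^{n_1}w^{n_2}$ on the closed quadrant. This gives

$$\chi(z,w)\sum_{n\in D}g_n(m)\,z^{n_1}w^{n_2}=z^{m_1}w^{m_2}-W_m(z,w).\tag{7}$$

Multiply by $zw$ and compare homogeneous parts in increasing degree. Each $g_n(m)$ is then obtained from finitely many Taylor coefficients of $W_m$.

*On the half-strip.* With $\varphi^k=\psi^{k'}$, cut $T$ into the finite blocks

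$$T_N=\{(i,j)\in T:\ a+Nk<i\le a+(N+1)k\},\qquad N\ge0.$$

Each block is the translate of the preceding one by $(k,k')$. Let $h_N$ be the vector of values of $\bar v$, or of $g_n$, on $T_N$. Far along the strip $f=\max\{x,y\}-S$. So beyond some $N_0$,

$$h_N=\Pi_-h_{N-1}+\Pi_0h_N+\Pi_+h_{N+1}+\varphi^{kN}\beta+\beta',$$

with constant vectors $\beta,\beta'$ and constant matrices of discounted transition probabilities. Put

$$\kappa=(I-\varphi^{-k}\Pi_--\Pi_0-\varphi^k\Pi_+)^{-1}\beta,\qquad \kappa'=(I-\Pi_--\Pi_0-\Pi_+)^{-1}\beta'.$$

The inverses exist because the subtracted matrices shrink the positive vectors $(x_i)$ and $\mathbf 1$ by the factors $\rho_1$ and $\alpha$.

Let $G$ be the minimal nonnegative solution of $G=\Pi_-+\Pi_0G+\Pi_+G^2$. It is the matrix of discounted probabilities of reaching the preceding block before leaving $T$ [17]. Subtracting the particular solution and applying (1), we get

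$$h_N=\varphi^{kN}\kappa+\kappa'+G^{N-N_0}\big(h_{N_0}-\varphi^{kN_0}\kappa-\kappa'\big),\qquad N\ge N_0.\tag{8}$$

The vectors $h_0,\dots,h_{N_0}$ then solve a finite linear system. It is nonsingular, since its transition weights have row sums at most $\alpha$.

We can now pose a program with $|B|$ variables and $2|B|$ constraints. Writing $h=\bar v+\sum_{n\in B}\lambda_ng_n$, it is

$$\text{(PF)}\qquad \min_{\lambda\in\mathbb R^B}\ \sum_{n\in B}h(n)\quad\text{subject to}\quad h(n)\ge f(n),\quad h(n)\ge\alpha Ph(n),\qquad n\in B.$$

**Theorem 4.1.** *Under Assumptions 1 and 2, and for each of the four contracts, (PF) has a unique optimal solution $\lambda^*$. At every state $m$,*

$$v(m)=\bar v(m)+\sum_{n\in B}\lambda_n^*\,g_n(m),\tag{9}$$

*where $\bar v$ and $g_n$ are given by (4)–(8). The waiting region is*

$$C=(D\setminus B)\cup\{n\in B:\ v(n)>f(n)\},$$

*and it is optimal to exercise on leaving it.*

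*Proof.* For every $\lambda$, the function $h$ is moderate, equals $f$ off $D\cup B$, and is harmonic on $D\setminus B$. Moreover,

$$\lambda_n=(h-f)(n)\ \text{ for }n\in B\setminus D,\qquad \lambda_n=(h-\alpha Ph)(n)\ \text{ for }n\in B\cap D.$$

By Lemma 4.2, $v$ also equals $f$ off $D\cup B$ and is harmonic on $D\setminus B$. Applying (1) to $v$ and $\tau$ shows that $v$ has the form (9) for some $\lambda^*$. This vector is feasible by Theorem 2.1.

Let $\lambda$ be any feasible vector. Then $h\ge\alpha Ph$ on $C$: this is a constraint on $C\cap B$, and an equality on $C\setminus B=D\setminus B$. In the same way, $h\ge f$ off $C$. Applying (1) with the exit time from $C$ gives $h\ge v$ everywhere. Hence $\lambda^*$ is optimal.

If $\lambda$ is also optimal, then $h=v$ on $B$. So $h-v$ vanishes off $D\setminus B$ and is harmonic on $D\setminus B$. By (1), $h=v$, and therefore $\lambda=\lambda^*$. The last assertions follow from Lemma 4.2 and Section 2. $\square$

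The variables $\lambda_n$ are slack variables of the infinite system. In simplex terms, $D$ specifies a basis that differs from an optimal one in finitely many places, and (5) supplies the inverse of that basis on the wedge. One solution of (PF) prices the option on the whole lattice.

## 5 When Elliptic Integrals Suffice

The curve $\mathcal E$ has two involutions, one preserving $\xi$ and the other preserving $\eta$. Their composition is multiplication by $q^{\pm1}$ on $\mathbb C^*/p^{\mathbb Z}$.

**Definition 5.1.** The model has *finite order* if this composition has finite order, that is, if $p^k=q^{k'}$ for some positive integers $k,k'$.

This property depends only on $\alpha$ and $\mu$.

**Lemma 5.1.** *Models with independent stocks have finite order. Among binomial models, the pairs $(\alpha,\mu)$ of finite order form a set of Lebesgue measure zero.*

*Proof.* For independent stocks, $1-\chi$ is a function of $\xi$ times a function of $\eta$. The involutions are then $\eta\mapsto\text{const}/\eta$ and $\xi\mapsto\text{const}/\xi$. They commute, so $q^2\in p^{\mathbb Z}$.

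On the connected set of binomial parameters, $p$ and $q$ are real-analytic, being given by abelian integrals in a smooth family of curves. If the second claim failed, some relation $p^k=q^{k'}$ would hold identically. At an independent law we have $q^2=p^n$ for some $n$, and so $2k=nk'$. The continuous function $q^2/p^n$ is then a $k'$-th root of unity everywhere, hence identically $1$. Thus the involutions would commute for every binomial law.

Write $w_{\pm\pm}=\alpha\mu(\pm1,\pm1)$, and take a law with $w_{++}w_{--}\ne w_{+-}w_{-+}$. The points of $\mathcal E$ with $\xi=0$ are $(0,\pm\eta_0)$, where $\eta_0^2=-w_{--}/w_{-+}$. The two compositions send $(0,\eta_0)$ to points with first coordinates $\pm\eta_0/(w_{++}\eta_0^2+w_{+-})$. These are finite and distinct, a contradiction. $\square$

Let $\Bbbk$ be the algebraic closure in $\mathbb C$ of the field generated by $\alpha,\varphi,\psi,X_0,Y_0,S$ and the probabilities $\mu(d)$. A *complete elliptic integral over $\Bbbk$* is the integral along a closed cycle of a rational differential on an elliptic curve, both defined over $\Bbbk$.

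For $0<|\omega|<1$ we shall use the function

$$Z_\omega(u)=\sum_{k\ge0}\frac{\omega^ku}{1-\omega^ku}-\sum_{k\ge1}\frac{\omega^k}{u-\omega^k}.$$

With $\partial=u\,d/du$, it equals $-\partial\log\vartheta$, where $\vartheta=\prod_{k\ge0}(1-\omega^ku)(1-\omega^{k+1}/u)$.

**Theorem 5.1.** *Let Assumptions 1 and 2 hold, and let the model have finite order. For each of the four contracts there are finitely many complete elliptic integrals over $\Bbbk$ such that every price $v(m)$ is a rational function of these and $\pi$, with coefficients in $\Bbbk$.*

*Proof.* Let $\omega=p^k=q^{k'}$. Splitting the product for $\Gamma$ into residue classes gives

$$\Psi(u;p,q)=\sum_{0\le i<k}\ \sum_{0\le j<k'}\Psi(p^iq^ju;\omega,\omega).$$

Comparing series gives $\Psi(u;\omega,\omega)=Z_\omega-\omega\,\partial_\omega\log\vartheta$. By the Jacobi triple product, $\vartheta$ is a function of $\omega$ times $\Theta=\sum_{n\in\mathbb Z}(-1)^n\omega^{n(n-1)/2}u^n$. Since $2\omega\,\partial_\omega\Theta=(\partial^2-\partial)\Theta$, we obtain

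$$\Psi(u;\omega,\omega)=\tfrac12\big(\partial Z_\omega-Z_\omega^2+Z_\omega\big)+\text{const}.\tag{10}$$

The constant drops out of (4), because the residues of $e_m\,ds/s$ on $\mathcal E$ sum to zero.

Scale $s$ so that $s=1$ lies over a $\Bbbk$-point of $\mathcal E$. The points of $\mathbb C^*$ over $\Bbbk$-points then form a group $\mathcal G$, which contains $p,q$ and $c$. The curve $\mathbb C^*/\omega^{\mathbb Z}$ is isogenous to $\mathcal E$. It therefore has a Weierstrass model over $\Bbbk$, whose $\Bbbk$-points are the image of $\mathcal G$.

In that model write $u=\exp(2\pi\mathrm i\,t/\Omega)$, where $\Omega$ is a period, and let $H$ be the corresponding quasi-period of the Weierstrass function $\zeta$. Comparing poles, periods and parity gives

$$Z_\omega(u)=-\frac12-\frac{\Omega\,\zeta(t)-Ht}{2\pi\mathrm i}.$$

The numbers $\Omega$ and $H$ are complete elliptic integrals over $\Bbbk$. For $u\in\mathcal G\setminus\omega^{\mathbb Z}$, the number $\Omega\zeta(t)-Ht$ equals, modulo $2\pi\mathrm i$, the complete elliptic integral

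$$\oint\frac{\wp'(r)+\wp'(t)}{2\,(\wp(r)-\wp(t))}\,dr .$$

Now $\partial=(\Omega/2\pi\mathrm i)\,d/dt$ and $\zeta'=-\wp$. So at a point of $\mathcal G$, all Laurent coefficients of $Z_\omega$ in $\log u$ lie in the field generated over $\Bbbk$ by $\pi,\Omega,H$ and at most one further complete elliptic integral. Those of $\xi$ and $\eta$ lie in $\Bbbk(\pi,\Omega)$.

We need $W_m$ only for $z\in\{0,1,\varphi^{-1}\}$ and $w\in\{0,1,\psi^{-1}\}$, together with its Taylor coefficients at the origin. The latter follow from the expansions in $\log\sigma$ and $\log\sigma'$ by triangular linear systems. By (4), (5) and (10), all these numbers involve only a finite subset of $\mathcal G$ that does not depend on $m$. They therefore lie in one field $\mathbb F$ of the stated kind.

The matrix $G$ in (8) is singled out by a first-order condition over the real field of the data. Its entries are in $\Bbbk$ by the Tarski–Seidenberg theorem. Hence all values of $\bar v$ and $g_n$ lie in $\mathbb F$. The unique optimum of (PF) is a vertex, so $\lambda^*\in\mathbb F^B$. Formula (9) completes the proof. $\square$

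A function is *differentially algebraic* if it satisfies a nontrivial polynomial differential equation. This class is closed under field operations and composition. It contains the algebraic, elementary and elliptic functions, as well as elliptic integrals with algebraically varying parameters.

**Theorem 5.2.** *Let Assumption 1 hold, and let the model have infinite order. For the basket put or the basket call, fix all data except $\varphi$. Let $I\subset(1,\infty)$ be any open interval, however small, on which Assumption 2 holds. Then the functions $\varphi\mapsto v(X_0\varphi^i,Y_0\psi^j)$, $(i,j)\in\mathbb Z^2$, are not all analytic and differentially algebraic on $I$.*

*Proof.* Suppose they are. The triple $(a,b,B)$ takes countably many values, so it is constant on an uncountable subset of $I$. On that subset, (1) gives, for $m$ in the wedge,

$$v(m)=L(m)+\sum_{n\in B\setminus D}\big(v-\ell(x+y)\big)(n)\,g_n(m)+\sum_{n\in B\cap D}(v-\alpha Pv)(n)\,g_n(m).$$

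Neither $g_n(m)$ nor the function $W_m$ depends on $\varphi$. Both sides are analytic in $\varphi$, so the identity holds on all of $I$. By (6), $z\mapsto W_m(z,1)$ is differentially algebraic.

Let $\mathbb K$ be the field of meromorphic functions on $\mathbb C^*/p^{\mathbb Z}$, with the derivation $\partial=\sigma\,d/d\sigma$. By (5), $A_m$ is differentially algebraic over $\mathbb K$ whenever $m_1,m_2\ge1$.

Fix a pole $s_0$ of $\xi$. By Riemann–Roch, there are functions on $\mathcal E$ whose only pole is $s_0$, of any given order at least 2. They are regular on the affine curve, so they are polynomials in $\xi,\eta$. Multiply a suitable one by $\xi\eta$. We obtain a linear combination $e$ of the $e_m$, $m_1,m_2\ge1$, whose pole at $s_0$ has odd order $\nu$ exceeding the order of every other pole.

Let $A$ be the same combination of the $A_m$, and write $F^*(\sigma)=F(\sigma/q)$. Identity (12) of Appendix A gives

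$$A-A^*=\beta,\qquad \beta(\sigma)=e(\sigma)-e(qc/\sigma)\in\mathbb K .$$

We next use Ostrowski's argument, in the form employed in [11]. Among the nonzero polynomials $Q\in\mathbb K[T_0,\dots,T_r]$ vanishing at $(A,\partial A,\dots,\partial^rA)$, choose one whose leading monomial is least in the graded lexicographic order, with leading coefficient 1. The polynomial $Q^*(T_0-\beta,\dots,T_r-\partial^r\beta)$ also vanishes there and has the same leading term. So it equals $Q$.

The top homogeneous part $Q_d$ of $Q$ thus has coefficients invariant under $\sigma\mapsto\sigma/q$. They are constants, because the order is infinite. Comparing the next degree gives

$$Q_{d-1}^*-Q_{d-1}=\sum_j(\partial^j\beta)\,\frac{\partial Q_d}{\partial T_j}.$$

Take the coefficient of a monomial that occurs in one of the partial derivatives. We obtain $F\in\mathbb K$ and constants $\kappa_j$, not all zero, with

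$$\sum_j\kappa_j\,\partial^j\beta=F^*-F.\tag{11}$$

For $N\ge1$ and $F\in\mathbb K$, let $\Lambda_N(F)$ be the sum, over the poles $s$ of $F$ modulo $p$, of the coefficient of $(\log(\sigma/s))^{-N}$. Then

$$\Lambda_N(F^*)=\Lambda_N(F),\qquad \Lambda_{N+1}(\partial F)=-N\Lambda_N(F).$$

Since $\nu$ is odd, $\Lambda_\nu(\beta)=2\Lambda_\nu(e)\neq0$. Also $\Lambda_N(\beta)=0$ for $N>\nu$. Let $j$ be the largest index with $\kappa_j\ne0$. Then $\Lambda_{\nu+j}$ is nonzero on the left side of (11) and zero on the right, a contradiction. $\square$

## 6 A Numerical Illustration

Take two independent copies of the stock in Shreve's example of a perpetual put [22, §5.4]:

$$\alpha=\tfrac45,\qquad \varphi=\psi=2,\qquad X_0=Y_0=2,\qquad S=4,\qquad \mu(\pm1,\pm1)=\tfrac14 .$$

Here $\rho_1=\rho_2=1$. We price the min-put and label states by their prices. The walk stays on the sublattice where $x/y$ is a power of 4, and we work there.

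We have $x_a=y_b=2$, $\varepsilon_1=\varepsilon_2=2/5$, and $v_1(x)=4/x$ at grid prices $x\ge2$. Thus $D=\{x,y\ge4\}$. The undecided states are $(1,1)$, $(2,2)$, $(1,4)$, $(2,8)$ and their mirror images.

Let $\mathbf K$ and $\mathbf E$ be the complete elliptic integrals of the first and second kind with modulus $4/5$. Starting from $(4,4)$, independence gives $\mathbb P(\tau>t)=\big(2^{-t}\binom{t}{\lfloor t/2\rfloor}\big)^2$. Paths that exit at $(2,2)$ are counted by squares of Catalan numbers. Summing these two classical series, we find

$$\bar v(4,4)=\frac52-\frac{9\mathbf K}{5\pi},\qquad g_{(2,2)}(4,4)=\frac{5\mathbf E}{\pi}-\frac{9\mathbf K}{10\pi}-\frac54 .$$

Try $h=\bar v+\lambda g_{(2,2)}$, harmonic at $(2,2)$. This means $5(2+\lambda)=9+h(4,4)$, which gives

$$\lambda=\frac{30\pi-36\mathbf K}{125\pi-100\mathbf E+18\mathbf K}\approx0.07448 .$$

On $D$ we have $h\le\alpha(2+\lambda)<2$. Hence

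$$\alpha Ph(2,8)<2,\qquad \alpha Ph(1,4)=\frac{11+\lambda}{5}<3,\qquad \alpha Ph(1,1)=\frac{12.5+\lambda}{5}<3 .$$

So $h$ is feasible, and $h\ge v$ by the proof of Theorem 4.1. It is also the value of the rule that waits on $D\cup\{(2,2)\}$, so $h=v$.

The holder should exercise when the lower price is at most 2, except when both prices equal 2. The at-the-money price is

$$v(4,4)=\frac{275\pi-100\mathbf E-162\mathbf K}{125\pi-100\mathbf E+18\mathbf K}\approx1.3724 .$$

For an algebraic modulus in $(0,1)$, the numbers $\mathbf K/\pi$ and $\mathbf E/\pi$ are algebraically independent, by a theorem of Chudnovsky [8]. This price is therefore transcendental although all the data are rational. No algebraic formula like the one-stock formula of [24] can hold for two stocks.

## 7 The Case of an American Perpetual Spread Option

The spread call pays $(x-y-S)_+$, and the spread put pays $(S-x+y)_+$.

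**Corollary 7.1.** *Consider a binomial model with $\varphi=\psi$ and $\rho_1<1$. Assume $\rho_2\le1$ for the spread call and $\rho_2<1$ for the spread put. Then the spread call is worth $x$ times a basket put, and the spread put $x$ times a basket call, in a model to which Theorem 4.1 applies. If the stocks are independent, Theorem 5.1 applies as well.*

*Proof.* Work in the original coordinates $(i,j)$ and take the first stock as numéraire. The discount factor becomes $\rho_1$, and the step $d$ receives probability $\alpha\mu(d)\varphi^{d_1}/\rho_1$. Divided by $x$, the pay-offs are the basket put and the basket call with strike 1 on the prices $S/x$ and $y/x$.

These prices move on grids with ratios $\varphi$ and $\varphi^2$, by the step $(-d_1,(d_2-d_1)/2)$. The new support is $\{\pm(1,0),\pm(1,1)\}$, and the new values of $\rho_1,\rho_2$ are $\alpha,\rho_2$. So Assumptions 1 and 2 hold.

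For independent stocks, $\mu(1,1)\mu(-1,-1)=\mu(1,-1)\mu(-1,1)$. After rescaling $\xi$ and $\eta$, the new curve is

$$\xi+\xi^{-1}+\xi'+\xi'^{-1}=\text{const},\qquad \xi'=\xi\eta .$$

Its involutions send $(\xi,\xi')$ to $(\xi,1/\xi')$ and to $(1/\xi',1/\xi)$. Their composition has order four. $\square$

## 8 Conclusions

Under Assumptions 1 and 2, the perpetual basket put, basket call, min-put and max-call on two geometric random walks are exactly solvable. The critical integer of the one-stock problem becomes a finite set of states, selected by a finite LP. The roots of the characteristic quadratic become an elliptic curve. For baskets, the order of one rotation of this curve decides whether classical functions suffice.

We have not treated larger jumps, three or more stocks, or the max-call on incommensurable grids. Nor do we obtain a closed form in the continuous-time limit, where the set $B$ grows without bound.

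## A Solution of the partial difference equation on a wedge

### A.1 Proof of Lemma 4.3

For $|\xi|=1$, Rouché's theorem shows that the quadratic $\eta\mapsto\xi\eta\chi$ has one root inside the unit circle and one outside, possibly at infinity. Its discriminant, a binary quartic in $\xi$, therefore has a nonvanishing single-valued square root on $|\xi|=1$. So it has an even number of zeros on each side of that circle.

Write $\chi=1-\beta_+(\xi)\eta-\beta_0(\xi)-\beta_-(\xi)/\eta$. For $\xi>0$ the discriminant is

$$\xi^2\big(1-\beta_0-2\sqrt{\beta_+\beta_-}\big)\big(1-\beta_0+2\sqrt{\beta_+\beta_-}\big).$$

The first bracket equals $\max_{\eta>0}\chi$. It is concave in $\log\xi$ and positive at $\xi=1$. By Assumption 1, it tends to $-\infty$ at both ends. The discriminant thus has a zero of odd order on each side of the circle, and by parity it has four simple zeros.

It follows that $\mathcal E$ is smooth of genus one [11, Proposition 2.1]. The parts $\{|\xi|\le1\}$ and $\{|\xi|\ge1\}$ are double covers of a disc with two branch points, so they are annuli. The same holds for $\eta$.

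The four circles on which $|\xi|=1$ or $|\eta|=1$ are disjoint, since $\alpha<1$. Each of the two annuli defined by $\xi$ contains exactly one circle with $|\eta|=1$. This circle separates the two boundary circles, on which $|\eta|<1$ and $|\eta|>1$ respectively. So the four circles cut $\mathcal E$ into a cycle of four annuli.

The infinite cyclic cover in which these circles lift to closed curves is $\mathbb C^*$. Replacing $s$ by $1/s$ if necessary gives the stated order. Each sheet exchange is an involution with fixed points, so its lift preserving $U_k$ has the form $c_k/s$. Finally, $\iota_{k+2}\iota_k$ is a deck transformation that sends $\gamma_{k-1}$ to $\gamma_{k+3}$. Hence $c_{k+2}=pc_k$. $\square$

### A.2 Proof of Lemma 4.4

Let $I_k$ and $O_k$ be the open parts of $\mathbb C^*$ inside and outside $\gamma_k$. The map $\iota_k$ exchanges $I_{k\pm1}$ with $O_{k\mp1}$. Multiplication by $q$ is $\iota_1\iota_0$ for $D_1$ and $\iota_2\iota_{-1}$ for $D_3$. Hence

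$$qI_1\subset I_2,\quad q^{-1}O_0\subset O_{-1}\quad\text{for }D_1;\qquad qI_{-2}\subset I_3,\quad q^{-1}O_3\subset O_{-2}\quad\text{for }D_3 .$$

In particular $|q|<1$.

The poles of $\Psi$ are $p^{-j}q^{-k}$ for $j,k\ge0$ and $p^jq^k$ for $j,k\ge1$. The form $Z_\omega(u)\,du/u$ has simple poles at $\omega^{\mathbb Z}$, with residue $-1$. Directly from the series,

$$Z_\omega(\omega u)=Z_\omega(u)+1,\qquad Z_\omega(1/u)=-Z_\omega(u)-1,$$
$$\Psi(u)-\Psi(qu)=Z_p(u),\qquad \Psi(u)-\Psi(pu)=Z_q(u).$$

Write $\langle F\rangle_\gamma=\frac1{2\pi\mathrm i}\oint_\gamma F(s)\,ds/s$, with counterclockwise orientation. Apply the residue theorem to $e_m(s)Z_p(s/\sigma)\,ds/s$ between $\gamma$ and $p\gamma$, for a generic $\sigma$ in that annulus. We obtain the identity of meromorphic functions

$$R_m(\sigma)-R_m(\sigma/q)=e_m(\sigma)-\langle e_m\rangle_\gamma .\tag{12}$$

*The quadrant $D_1$.* The function $e_m$ is holomorphic on $U_0\cap U_1$, so the poles $s_0$ in (4) lie in $I_1\cap O_4$. The poles of $R_m$ therefore lie in $I_1\cup q^{-1}O_0$. By the inclusions above, $R_m(\sigma)$ is holomorphic on $U_0$, and $R_m(\sigma/q)$ is holomorphic on $U_1$.

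Thus $A_m$ is holomorphic and $\iota_0$-invariant on $U_0$. By (12),

$$e_m(\sigma)-A_m(\sigma)=\langle e_m\rangle_\gamma-R_m(\sigma/q)-R_m(\iota_1(\sigma)/q),$$

which is holomorphic and $\iota_1$-invariant on $U_1$.

Every exit point has a zero coordinate. So $W_m(z,w)=F_1(z)+F_2(w)$, with $F_1,F_2$ holomorphic in the open disc and continuous on its closure. For $s\in U_0\cap U_1$, the function $n\mapsto e_n(s)$ is bounded on the closed quadrant and harmonic on $D_1$. By (1),

$$e_m(s)=F_1(\xi(s))+F_2(\eta(s)).$$

Hence $F_1(\xi)-A_m$ on $U_0$ and $e_m-A_m-F_2(\eta)$ on $U_1$ agree on the overlap. They define one continuous function on $U_0\cup U_1$, holomorphic in the interior. Its values on the boundary curves $\gamma_{-1}$ and $\gamma_2$ recur on the interior curves $\gamma_1=\iota_0\gamma_{-1}$ and $\gamma_0=\iota_1\gamma_2$. By the maximum principle it is constant, and (5) follows.

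*The three-quadrant region $D_3$.* We use a contour integral of the kind introduced by Sommerfeld and Malyuzhinets for diffraction by a wedge. Take $\sigma$ and $\sigma'$ in the interiors of $U_{-1}$ and $U_2$, and put

$$\Phi(s)=Z_q(s/\sigma)+Z_q(s\sigma/c)-Z_q(s/\sigma')-Z_q(s\sigma'/c).$$

Then $\Phi(qs)=\Phi(s)$ and $\Phi(c/s)=-\Phi(s)$. So $\Phi$ is odd under both $\iota_{-1}$ and $\iota_2$.

By the inclusions above, every nonzero power of $q$ moves the open annulus between $\gamma_{-2}$ and $\gamma_3$ off its closure. The only poles of $\Phi\,ds/s$ in that closure are therefore $\sigma$ and $\iota_{-1}\sigma$, with residue $-1$, and $\sigma'$ and $\iota_2\sigma'$, with residue $+1$. Residues add when two of these points coincide.

Define $h(m)=\langle e_m\Phi\rangle_{\gamma_0}$ for $m_1\ge0$, and $h(m)=\langle e_m\Phi\rangle_{\gamma_1}$ for $m_2\ge0$. The two definitions agree when both apply, since $e_m\Phi$ is then holomorphic between the contours. On the relevant contour $|e_m|\le1$, so $h$ is bounded. At each point of $D_3$, one of the definitions applies to the point and all its neighbors. Since $\chi=0$ on $\mathcal E$, the function $h$ is harmonic on $D_3$.

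For $n\ge0$, the function $\eta^{-n}$ is holomorphic and $\iota_{-1}$-invariant on $U_{-1}$. Oddness of $\Phi$ and the residue theorem give

$$-2h(0,-n)=\langle\eta^{-n}\Phi\rangle_{\gamma_{-2}}-\langle\eta^{-n}\Phi\rangle_{\gamma_0}=-2\eta(\sigma)^{-n}.$$

Thus $h(0,-n)=w^n$. The same argument on $U_2$ gives $h(-n,0)=z^n$. By (1), $h(m)=W_m(z,w)$.

It remains to evaluate the integral. Let $\zeta$ be one of $\sigma,\ c/\sigma,\ \sigma'/q,\ c/\sigma'$. Then $q^{-k}\zeta$ lies outside $\gamma$ for $k\ge0$, and $q^k\zeta$ lies inside $\gamma$ for $k\ge1$. So $\Psi(s/\zeta)$ has no pole in the closed annulus between $\gamma$ and $p\gamma$. The residue theorem gives

$$R_m(\zeta)=\big\langle e_m(s)\,[\Psi(s/\zeta)-\Psi(ps/\zeta)]\big\rangle_\gamma=\big\langle e_m(s)\,Z_q(s/\zeta)\big\rangle_\gamma .$$

Since $Z_q(s/\sigma')=Z_q(qs/\sigma')-1$, we conclude that

$$h(m)=R_m(\sigma)+R_m(c/\sigma)-R_m(\sigma'/q)+\langle e_m\rangle_\gamma-R_m(c/\sigma').$$

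By (12), this is (5). The right side is a meromorphic function of $\sigma$ plus a meromorphic function of $\sigma'$, and $W_m$ is bounded and continuous. So the formula extends to the closed annuli. $\square$
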